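# Asymptotically narrowest honest bands for a correlation curve and the limits of oracle efficiency

Claude

*Autonomous unpublished manuscript*

**Abstract** The smallest first-order width of a simultaneous confidence band (SCB) for the correlation curve is determined. Coverage is required uniformly over a model with known smoothness and moment bounds. Width is measured at regular laws, which are smooth interior points of the model with more than five error moments and continuous, nondegenerate conditional skewness $\gamma$ and kurtosis $\kappa$. At such a law every SCB must, with asymptotic probability at least its level, contain an explicit strip outside a set of vanishing length. One SCB attains this strip at all regular laws. The strip corresponds to half of the usual extreme-value critical value. For a mean with three derivatives and a moment bound of order above four, knowing the variance function, rather than a bound on its second derivative, multiplies the optimal width by $\{1-\gamma^2/(\kappa-1)\}^{2/7}$. This factor can be arbitrarily small. A bound on the fourth derivative of the variance recovers the whole gain, while a bound on the third does not. For known variance, the optimal width is also found under moment bounds of every order between two and four.

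**Keywords** Confidence band · Correlation curve · Lower bound · Oracle efficiency · Skewness

**Mathematics Subject Classification** 62G08 · 62G15 · 62G20

## 1 Introduction

In a linear model with constant error variance, the correlation coefficient is a function of the slope, the error variance and $\sigma_1^2=\operatorname{var}(X)$. The first two become functions of the covariate in the model

$$Y=\mu(X)+\sigma(X)\varepsilon,\qquad \mathsf E(\varepsilon\mid X)=0,\quad \mathsf E(\varepsilon^2\mid X)=1. \tag{1}$$

This leads to the correlation curve of Bjerve and Doksum (1993) and Doksum et al. (1994),

$$\rho(x)=\frac{\sigma_1\mu'(x)}{\{\sigma_1^2\mu'(x)^2+v(x)\}^{1/2}},\qquad v=\sigma^2. \tag{2}$$

Zhang and Yang (2017) constructed an SCB for $\rho$ from $n$ independent copies of $(X,Y)$, assuming $\mu\in C^3$, $v\in C^2$ and more than five error moments. They showed that estimating $v$ does not affect their local quadratic estimator to first order, and called this oracle efficiency. That result compares two particular estimators. It leaves open how narrow an SCB can be, and whether the best feasible SCB matches the best one available to an oracle who knows $v$.

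We answer both questions for honest bands, meaning bands whose coverage is uniform over the model. The optimal width is found at each fixed regular law, rather than in the worst case. It is obtained by halving the critical value $\{2\log(1/h)\}^{1/2}$, with $h$ the bandwidth, that goes back to Bickel and Rosenblatt (1973). Under the smoothness assumed by Zhang and Yang, the oracle is strictly better whenever the errors are skewed.

The closest results with exact constants concern worst-case risk in the supremum norm. They are due to Korostelev (1993) and Donoho (1994), with extensions to random design by Bertin (2004) and Gaïffas (2007). Low (1997) and Genovese and Wasserman (2008) showed that honesty prevents gains in rate at smooth functions. Armstrong and Kolesár (2018), following Pratt (1961), quantified the possible gain for a single linear functional. Other optimality results for bands include Dümbgen (2003), Cai et al. (2014) and Chen et al. (2024). We know of no earlier matching constants for the width of an honest simultaneous band at a fixed law, even for a Gaussian regression derivative.

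The factor $1-\gamma^2/(\kappa-1)$ is familiar from parametric estimation under moment restrictions, see Chamberlain (1987) and Wang and Leblanc (2008). The issue here is when a nonparametric band can realize it. The reverse question, the effect of the mean on variance estimation, was studied by Wang et al. (2008) and Shen et al. (2020).

The lower bound uses sparse mixtures as in Ingster (1997) and Donoho and Jin (2004), and hidden tail mass as in Bahadur and Savage (1956). The upper bound takes the envelope of a residual-based confidence set, as in Davies et al. (2009), around a pilot that is superefficient in the sense of Brown et al. (1997). Its main step compares the data with their reflection about the unknown mean, a relative of the symmetry arguments of Hartigan (1969).

Section 2 states the results and Section 3 constructs the band. Section 4 gives examples and Section 5 concludes. Proofs are in the Appendix.

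## 2 Main result

Fix an integer $s\ge2$ and positive constants $B,L,M$. A bound $\|\phi^{(j)}\|_\infty\le L$ means that $\phi^{(j-1)}$ is $L$-Lipschitz. The model $\mathcal P$ consists of the laws (1) that satisfy the following.

(A1) *$X$ has a density $f$ on $[0,1]$. Both $f$ and $v$ take values in $[B^{-1},B]$, and $\|\mu\|_\infty\le B$, $\|\mu^{(s)}\|_\infty\le L$.*

(A2) *$\mathsf E(|\varepsilon|^q\mid X=x)\le B$ for all $x$.*

(A3) *One of two cases is fixed.*
- *Unknown variance: $q>4$ and $\|v^{(t)}\|_\infty\le M$, for a given integer $t>(s-1)/3$.*
- *Known variance: $q\ge2$ and $v$ is a given continuous function.*

The conditional law of $\varepsilon$ may otherwise depend on $x$ in any way. Conditions on $t$ always refer to the first case. A law $P_0\in\mathcal P$ is *regular* if it satisfies two further conditions.

(A4) *The functions $f$, $\mu^{(s)}$ and, for unknown variance, $v^{(t)}$ are continuous. The bounds on $\mu$, $v$, their derivatives and the $q$-th moment hold with a positive margin.*

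(A5) *$\sup_x\mathsf E(|\varepsilon|^{q_0}\mid X=x)<\infty$ for some $q_0>5$. The functions $\gamma(x)=\mathsf E(\varepsilon^3\mid X=x)$ and $\kappa(x)=\mathsf E(\varepsilon^4\mid X=x)$ are continuous, and $\Delta=\kappa-1-\gamma^2>0$.*

The condition $\Delta>0$ only excludes two-point conditional laws. The setting of Zhang and Yang (2017) is $s=3$, $t=2$, $q>5$. A law satisfying their assumptions is regular for large $B,L,M$, provided that $\gamma,\kappa$ are continuous and $\Delta>0$.

A band $[\underline\rho,\overline\rho]$ is *honest at level $1-\alpha$* if

$$\liminf_{n\to\infty}\inf_{P\in\mathcal P}P\{\underline\rho(x)\le\rho_P(x)\le\overline\rho(x)\text{ for all }x\in[0,1]\}\ge1-\alpha .$$

Quantities without a subscript $P$ refer to the true law $P_0$. Put

$$h=\Big(\frac{\log n}{n}\Big)^{1/(2s+1)},\qquad \nu=\frac{s-1}{2s+1},\qquad r_n=h^{s-1}=\Big(\frac{\log n}{n}\Big)^{\nu}.$$

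Let $g,k\in L^2=L^2(\mathbb R)$ describe local perturbations of the mean and the variance near $x$. Their information is

$$I_x(g,k)=f(x)\int\left[\frac{g(u)^2}{v(x)}+\frac{\{k(u)-\gamma(x)\sigma(x)g(u)\}^2}{\Delta(x)v(x)^2}\right]du .$$

Let $\mathcal G_x=\{g\in L^2:\|\mu^{(s)}(x)+g^{(s)}\|_\infty\le L\}$. For $\mathcal K\subset L^2$ and $a\ge0$, define

$$\Omega_x^\pm(\mathcal K,a)=\sup\Big\{\pm g'(0):g\in\mathcal G_x,\ k\in\mathcal K,\ I_x(g,k)\le\frac{2a}{2s+1}\Big\}. \tag{3}$$

The variance perturbations that the model permits are

$$\mathcal K_x=\begin{cases}L^2,&t<s,\\ \{k\in L^2:\|v^{(s)}(x)+k^{(s)}\|_\infty\le M\},&t=s,\\ \{0\},&t>s\text{ or known variance.}\end{cases}$$

Let $c(x)=\sigma_1\{1-\rho(x)^2\}^{3/2}/\sigma(x)$, the derivative of (2) with respect to $\mu'(x)$. For $q>4$, set

$$W^\pm(x)=c(x)\,\Omega_x^\pm(\mathcal K_x,1/4). \tag{4}$$

For known variance and $2\le q\le4$, set instead

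$$W^\pm(x)=c(x)\max\big\{\Omega_x^\pm(\{0\},1/4),\ \Omega_x^\pm(L^2_-,a_q)\big\},\qquad a_q=\min\Big\{\frac14,\frac{s(4-q)}{q-2}\Big\}, \tag{5}$$

where $L^2_-=\{k\in L^2:k\le0\}$ and $a_2=1/4$.

Write $W_*^\pm$ and $W_{\rm or}^\pm$ for (4) with $\mathcal K_x$ replaced by $L^2$ and by $\{0\}$, respectively. Let $\vartheta=\gamma^2/(\kappa-1)\in[0,1)$.

**Proposition 1** *At a regular law, the following hold at each $x$ and for either sign.*

*(a) $W_{\rm or}=(1-\vartheta)^\nu W_*$ and $W_{\rm or}\le W\le W_*$.*

*(b) Let $t=s$ and $\gamma(x)\ne0$. Then $W>W_{\rm or}$. If also $\mu^{(s)}(x)=v^{(s)}(x)=0$, then $W<W_*$ if and only if $M<|\gamma(x)|\sigma(x)L$.*

*(c) Let the variance be known, $2\le q\le4$ and $\gamma(x)\ne0$. Then $W<W_*$. If $4a_q\le1-\vartheta(x)$, then $W=W_{\rm or}$. If $q\le4-2/(4s+1)$, then $W>W_{\rm or}$ and*

$$W\ge c_s\{1-|\mu^{(s)}(x)|/L\}^{1-2\nu}W_*,$$

*where $c_s>0$ depends only on $s$.*

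**Theorem 1** *Let a band be honest at level $1-\alpha$ over $\mathcal P$, and let $P_0$ be regular. For $0<\epsilon<1$, let $S_\epsilon$ be the set of $x\in[0,1]$ at which the band does not contain the interval*

$$\big[\rho(x)-(1-\epsilon)r_nW^-(x),\ \rho(x)+(1-\epsilon)r_nW^+(x)\big].$$

*Then $\liminf_n P_0\{\operatorname{Leb}(S_\epsilon)\le\epsilon\}\ge1-\alpha$.*

**Theorem 2** *The band of Section 3, which depends only on the data and on $\mathcal P$, has coverage tending to one uniformly over $\mathcal P$. At every regular law and every $x\in(0,1)$,*

$$\overline\rho(x)\le\rho(x)+r_n\{W^+(x)+o_p(1)\},\qquad \underline\rho(x)\ge\rho(x)-r_n\{W^-(x)+o_p(1)\}, \tag{6}$$

*and its area is $r_n\int_0^1(W^++W^-)+o_p(r_n)$. If $q>4$, its maximal width is $O_p(r_n)$ uniformly over $\mathcal P$.*

The parameter $a$ in (3) corresponds to the critical value $\{2a\log(1/h)\}^{1/2}$. For $\mathcal K=L^2$ and $\mu^{(s)}(x)=0$, the choice $a=1$ gives the optimal recovery problem behind the minimax constant of Donoho (1994). The theorems show that $a=1/4$ is attainable and cannot be improved. The width is thereby multiplied by $4^{-\nu}$, about $0.67$ for $s=3$. This is consistent with minimax theory, whose least favourable functions change with $n$.

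Combining the three results gives the following.

**Corollary 1** *Let $s=3$ and $q>4$, and let $P_0$ be regular in the model with unknown variance. If $t=2$, knowledge of $v$ multiplies the optimal width $r_n(W^++W^-)$ by $(1-\vartheta)^{2/7}$. If $\gamma\not\equiv0$, the optimal first-order area equals that for known variance if and only if $t\ge4$.*

Theorem 1 of Zhang and Yang (2017) is not contradicted. Their infeasible estimator uses $v$ only in the denominator of (2), whereas an oracle can also use the centred squared residuals as control variates for the slope. Because of undersmoothing, their band is wider than $r_n$ by a factor that grows faster than $(\log n)^{3/7}$. In return it needs no known value of $L$.

## 3 Implementation

The idea is simplest for $Z\sim N(\theta,\mathbf I_p)$. The reflection $2\theta-Z$ has the same law as $Z$, and the supremum norm of either has variance at most one. Hence $\|2\theta-Z\|_\infty\le\|Z\|_\infty+O_p(1)$ uniformly in $\theta$. This gives simultaneous intervals

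$$Z_j/2\pm\{\|Z\|_\infty/2+O(1)\}.$$

They are valid for every $\theta$. If an accurate pilot has been subtracted, so that $\theta$ is small, they have half the Bonferroni length.

Put $T=h^{-s/2}(\log n)^{-3/2}$, $\lambda=(\log n)^{1/4}$ and $\bar Y_i=Y_i1\{|Y_i|\le T\}$. Let $m_j(x)=\mathsf E(Y^j\mid X=x)$, and let $\Sigma(x)$ be the conditional covariance matrix of $(Y,Y^2)$. A *fit with mesh $\ell$* is a least-squares fit by a separate polynomial of degree $s$ on each of $\lceil1/\ell\rceil$ equal cells. For each integer $2\le D\le\log\log n$, carry out three steps.

**Step 1: pilot.** From the first $\lfloor n/D\rfloor$ observations, fit $\bar Y^j$ with mesh $D^3h$ to obtain $\tilde m_j$, $j=1,\dots,4$. Clip $\tilde m_1$ to $[-B,B]$ and $\tilde m_2$ to $[0,B+B^2]$. For known variance, use $\tilde m_2=v+\tilde m_1^2$ instead.

Set $U_i=(\bar Y_i,\bar Y_i^2)^\top$ and $\tilde m=(\tilde m_1,\tilde m_2)^\top$. If $t<s$, keep only first coordinates, so that $U_i=\bar Y_i$ and $\Sigma$ is replaced by $v$. Let $\tilde\Sigma$ be the plug-in estimate of $\Sigma$, with eigenvalues clipped to $[1/D,D]$.

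**Step 2: residuals.** Steps 2 and 3 use only the remaining observations. Divide $[0,1]$ into $\lceil D/h\rceil$ bins of equal length $b$. Bin $j$ has midpoint $x_j$ and contains $n_j$ design points. If $X_i$ is in bin $j$, let $\zeta_i$ be the vector whose $j$-th block is

$$n_j^{-1/2}\tilde\Sigma(x_j)^{-1/2}\{U_i-\tilde m(X_i)\}$$

and whose other blocks vanish. Put $Z=\sum_i\zeta_i$.

A *window* $J$ consists of $2D^2+1$ consecutive bins. Choose a $1/D$-net $\mathcal E_J$ of the unit vectors supported on $J$, with at most $(3D)^{4D^2+2}$ elements. Let $\mathcal E=\bigcup_J\mathcal E_J$, $N_J(z)=\max_{e\in\mathcal E_J}e^\top z$ and $N=\max_JN_J$. With $|\cdot|$ the Euclidean norm,

$$(1-1/D)|z_J|\le N_J(z)\le|z_J|. \tag{7}$$

**Step 3: inversion.** With expectations conditional on the pilot and the design, define

$$\theta_P=\mathsf E_PZ,\qquad V_P=1\vee\max_{e\in\mathcal E}\sum_i\mathsf E_P(e^\top\zeta_i)^2,\qquad \hat V=1\vee\max_{e\in\mathcal E}\sum_i(e^\top\zeta_i)^2 .$$

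A bin is *heavy* for $P$ if the average of $\mathsf E_P(Y_i^2-\bar Y_i^2\mid X_i)$ over it exceeds $h^s/\log n$. Let $\mathcal H_P$ be the set of windows containing a heavy bin. Let $\mathcal C_D$ consist of the $P\in\mathcal P$ such that

- (C1) $N(2\theta_P-Z)\le N(Z)+\lambda V_P^{1/2}$;
- (C2) $V_P\le(1+1/D)\hat V$;
- (C3) some $|Y_i|$ exceeds $T$, or $\sum_iP(|Y_i|>T\mid X_i)\le\log n$;
- (C4) $N_J(Z-\theta_P)\le V_P^{1/2}\{(2\log|\mathcal H_P|)^{1/2}+\lambda\}$ for all $J\in\mathcal H_P$.

The last two conditions are needed only for $q\le4$. If some $n_j$ lies outside $[nb/(4B),2Bnb]$, put $\mathcal C_D=\mathcal P$ instead.

Finally, let $\mathcal C$ consist of the $P\in\bigcap_D\mathcal C_D$ such that

$$|\sigma_{1,P}^2-\hat\sigma_1^2|\le n^{-1/2}\log n\qquad\text{and, if }t<s,\qquad\|v_P-\hat v\|_\infty\le r_n/\log n. \tag{8}$$

Here $\hat\sigma_1^2$ is the sample variance of $X$. The estimate $\hat v=\hat m_2-\hat m_1^2$ uses full-sample fits with mesh $(r_n/\log^2n)^{1/t}$, with $Y$ truncated at $r_n^{-1/2}$. The band is

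$$\underline\rho(x)=\inf_{P\in\mathcal C}\rho_P(x),\qquad\overline\rho(x)=\sup_{P\in\mathcal C}\rho_P(x),$$

with both set to zero if $\mathcal C$ is empty. The conditions involve $P$ only through $\sigma_1,\mu,v$ and the conditional laws at the design points. They are Borel conditions on a Polish space, so the boundaries are universally measurable.

## 4 Examples

Take $s=3$ and a linear mean with constant variance, as in the first simulation design of Zhang and Yang (2017). Then

$$W_*^\pm=A\,\sigma_1(1-\rho^2)^{3/2}(L/\sigma)^{3/7}(14f)^{-2/7},\qquad A=\sup\{g'(0):\|g'''\|_\infty\le1,\ \|g\|_2\le1\}.$$

Table 1 compares this with the oracle for $q>4$. Its last column is the factor by which the sample must grow, to first order, to make up for not knowing $v$ when $t=2$.

**Table 1** Value of knowing the variance function

| Standardized error law | $\vartheta$ | $W_{\rm or}/W_*$ | Sample factor |
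|---|---|---|---|
| Normal | $0$ | $1$ | $1$ |
| Exponential | $1/2$ | $0.820$ | $2$ |
| $\chi^2_1$ | $4/7$ | $0.785$ | $7/3$ |

The gap has no upper limit. Let $\xi$ be a standardized two-point variable with skewness $\sqrt2$, and let $\xi'$ be an independent standard normal variable. The normal mixture $\varepsilon=(1-\eta)^{1/2}\xi+\eta^{1/2}\xi'$ has $\kappa=3$ and $\vartheta=(1-\eta)^3$. Each of its moments is bounded uniformly in $\eta$, and $W_{\rm or}/W_*\to0$ as $\eta\downarrow0$.

If coverage is required under a moment bound of order $q\le50/13$ only, the oracle still gains. By Proposition 1(c), however, its gain stays bounded along this family. The reason is that unobserved tail mass can conceal a deficit of variance, though not an excess.

## 5 Conclusions

Over the models considered, one honest band is asymptotically narrowest at all regular laws. Its width shows that oracle efficiency under skewed errors requires more smoothness of the variance than of the mean.

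The results are of first order and use known bounds. The exact constant is attained at each regular law, not uniformly over the model. The band is a theoretical construction, and neither smooth boundaries nor efficient computation is claimed. Unknown variance with $q\le4$ is not covered.

## Appendix

Constants $C$ may change from line to line. We use two standard inequalities, see Boucheron et al. (2013).

- *Bernstein:* a sum of independent centred variables, bounded by $\delta$ and with total variance at most $V$, exceeds $(2Vy)^{1/2}+\delta y$ with probability at most $e^{-y}$.
- *Efron–Stein:* a function $F$ of independent variables satisfies $\operatorname{var}F\le\sum_i\mathsf E(F-F_i)^2$ whenever $F_i$ does not depend on the $i$-th variable.

Given $X=x$, the variables $Y-\mu$ and $(Y-\mu)^2-\gamma\sigma(Y-\mu)$ are uncorrelated, with variances $v$ and $\Delta v^2$. Hence, at a regular law, $\Sigma$ is continuous and positive definite, and

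$$I_x(g,k)=f(x)\int d^\top\Sigma(x)^{-1}d\,du,\qquad d=(g,\ k+2\mu(x)g)^\top. \tag{9}$$

The first lemma removes the need for symmetric noise. Its proof uses the smooth maximum of Chatterjee (2005) and Chernozhukov et al. (2013), with a randomized replacement related to that of Deng and Zhang (2020).

**Lemma 1** *Let $\xi_1,\dots,\xi_n$ be independent centred vectors in $\mathbb R^p$, $p\ge3$, with sum $S$. Suppose that $|\xi_{ij}|\le\delta$, $\max_j\sum_i\mathsf E\xi_{ij}^2\le V$ and $\delta\log^2p\le V^{1/2}$. Then, for an absolute constant $C$ and every $m\in\mathbb R^p$,*

$$\mathsf E\big|\max_j(m_j+S_j)-\max_j(m_j-S_j)\big|\le CV^{1/2}.$$

*Proof* Put $\tau=V^{-1/2}\log p$, $F(z)=\tau^{-1}\log\sum_je^{\tau z_j}$ and $\pi_j=\partial_jF$. Then $0\le F(z)-\max_jz_j\le V^{1/2}$. Since $\tau\delta\le1$, a shift of supremum norm at most $\delta$ changes each $\pi_j$ by a factor of at most $e^2$. Directional derivatives satisfy

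$$(\partial_yF)^2\le\sum_j\pi_jy_j^2,\qquad|\partial_y^3F|\le8\tau^2\sum_j\pi_j|y_j|^3 .$$

Let $\eta_i$ be independent signs, equal to $1$ with probability $z\in[0,1]$. Put $R=m+\sum_i\eta_i\xi_i$ and $R_i=R-\eta_i\xi_i$. By independence,

$$\sum_{i,j}\mathsf E\{\pi_j(R_i)\xi_{ij}^2\}\le e^2\sum_j\mathsf E\pi_j(R)\sum_i\mathsf E\xi_{ij}^2\le e^2V. \tag{10}$$

Taking $z=0,1$ and applying the Efron–Stein inequality gives $\operatorname{var}F(m\pm S)\le e^4V$. Moreover,

$$\frac d{dz}\mathsf EF(R)=\sum_i\mathsf E\{F(R_i+\xi_i)-F(R_i-\xi_i)\}.$$

In a Taylor expansion at $R_i$, the linear terms have mean zero and the quadratic terms cancel. By (10), the remainders sum to at most $C\tau^2\delta V\le CV^{1/2}$. Integrating over $z$ bounds the difference of the two means, which completes the proof. ∎

**Lemma 2** *Let $\|\phi^{(j)}\|_\infty\le A$ on an interval of length at least $2j$. Suppose that every closed unit subinterval contains a point where $|\phi|\le A$. Then $\|\phi^{(i)}\|_\infty\le C_jA$ for $0\le i\le j$.*

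*Proof* In any subinterval of length $2j$, choose $j$ such points at mutual distance at least one. A Taylor polynomial of degree $j-1$ on that subinterval is $O(A)$ at these points. By Lagrange's formula its coefficients are $O(A)$. ∎

**Lemma 3** *Let $P_0$ be regular, let $a>0$, and let $\mathcal K$ be $\mathcal K_x$, $L^2$, $L^2_-$ or $\{0\}$.*

*(i) The supremum (3) is positive, finite and attained. It equals $a^\nu\Omega_x^\pm(\mathcal K,1)$, and every maximizer meets the information constraint with equality.*

*(ii) It is continuous in $x$.*

*(iii) It is approached by smooth, compactly supported pairs that satisfy the information and derivative constraints strictly.*

*Proof* Feasible pairs are bounded in $L^2$, so Lemma 2 bounds $g,\dots,g^{(s)}$. A maximizing sequence therefore has a subsequence that converges weakly in $L^2$, with $g,\dots,g^{(s-1)}$ converging locally uniformly. The constraints are closed and convex, so the limit is a maximizer. A small bump shows positivity. The scaling $(g,k)\mapsto z^s(g,k)(\cdot/z)$ preserves $\mathcal G_x$ and $\mathcal K$. It multiplies $I_x$ by $z^{2s+1}$ and $g'(0)$ by $z^{s-1}$. This proves (i).

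By (A4), zero is interior to the intervals allowed for the derivatives. Thus, if $(g,k)$ is feasible at $x$, then $(1-\eta)(g,k)$ is strictly feasible at all points within a distance of $x$ that depends only on $\eta$ and $P_0$. This proves (ii).

Let $\chi$ be smooth and compactly supported, with $0\le\chi\le1$ and $\chi=1$ near zero. Multiply the shrunken pair by $\chi(\cdot/R)$. By Lemma 2, the additional terms in the constrained derivatives are $O(1/R)$. Taking $R$ large and then mollifying proves (iii). ∎

**Lemma 4** *Let $\hat m$ be a fit with mesh $\ell$ to $n'\le n$ copies of $(X,R)$, where $X$ satisfies (A1), $|R|\le A$ and $\mathsf E(R^2\mid X)\le S^2$. Suppose that $n'\ell$ is at least a positive power of $n$. If $m$ is within $e_1$ of a piecewise polynomial of the fitted type and within $e_2$ of $\mathsf E(R\mid X=\cdot)$, then with probability $1-O(1/n)$,*

$$\|\hat m-m\|_\infty\le C\Big\{e_1+e_2+S\Big(\frac{\log n}{n'\ell}\Big)^{1/2}+\frac{A\log n}{n'\ell}\Big\}.$$

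*Proof* By Bernstein's inequality, all cell counts are of order $n'\ell$, and all normalized Gram matrices of the rescaled monomials have bounded inverses. The fitted coefficients are then linear in the responses, with weights $O\{1/(n'\ell)\}$. Polynomial reproduction gives the first two terms. Bernstein's inequality, conditional on the design, gives the last two. ∎

**Lemma 5** *$\inf_{P\in\mathcal P}P(P\in\mathcal C)\to1$.*

*Proof* Fix $D$ and condition on the pilot and on a design with admissible bin counts. Since $nh=h^{-2s}\log n$,

$$2|\zeta_i|\le CDT^2(nh)^{-1/2}\le\delta:=(\log n)^{-3},\qquad\log|\mathcal E|\le\log(1/h)+CD^3 .$$

Apply Lemma 1 to the forms $e^\top(\zeta_i-\mathsf E_P\zeta_i)$, with $m_e=e^\top\theta_P$. By Markov's inequality, (C1) fails with probability at most $C/\lambda$.

If $V_P>1$, take a vector $e$ attaining it. Then $\sum_i(e^\top\zeta_i)^2$ has mean $V_P$ and variance at most $\delta^2V_P$. So (C2) fails with probability at most $\delta^2(D+1)^2$.

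Condition (C3) fails with probability at most $1/n$. By Bernstein's inequality and a union bound, (C4) fails with probability at most $1/\log n$, because $D^3+\log\log n=o(\lambda^2)$. The sum of these probabilities over $D$ tends to zero.

The first part of (8) follows from Chebyshev's inequality. For the second, $m_1$ and $m_2$ have uniformly bounded $t$-th derivatives. In Lemma 4 we may thus take $e_1=O(r_n/\log^2n)$, $e_2=O(r_n^{(q-2)/2})$, $S=O(1)$ and $A=1/r_n$. Since $t>(s-1)/3$, the product $n\ell r_n^2$ grows like a positive power of $n$. All four terms are therefore $o(r_n/\log n)$. ∎

We record some further consequences. Write $\theta_0,V_0$ for $\theta_{P_0},V_{P_0}$. By Bernstein's inequality, along any permitted sequence $D$ and with probability tending to one, the bin counts are admissible and

$$N(Z-\theta_0)\le V_0^{1/2}\big[\{2\log(1/h)\}^{1/2}+\lambda\big],\qquad\hat V\le\{1+o(1)\}V_0. \tag{11}$$

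Let $[\phi]$ be the step function whose value on a bin is the average of $\phi(X_i)$ over that bin. For $P\in\mathcal P$, define

$$g_P=\frac{\mu_P-\mu}{h^s},\qquad k_P=\frac{v_P-v}{h^s},\qquad w_P=\frac{\mathsf E_P(Y^2-\bar Y^2\mid X=\cdot)}{h^s}\ge0,$$

$$(G_P,H_P)^\top=h^{-s}\big[\mathsf E_P(U\mid X=\cdot)-\mathsf E_{P_0}(U\mid X=\cdot)\big].$$

Here $H_P$ is omitted if $t<s$. Then

$$(\theta_P-\theta_0)_j=n_j^{1/2}h^s\,\tilde\Sigma(x_j)^{-1/2}(G_P,H_P)^\top(x_j). \tag{12}$$

A bounded conditional moment of order $q'>4$ gives $w_P\le Ch^{-s}T^{2-q'}=o(1/\log n)$. If $P_0$ has such a moment, then uniformly in $P$ and $x$,

$$|G_P-[g_P]|\le[w_P]/T+o(1),\qquad H_P=[k_P+(\mu+\mu_P)g_P]-[w_P]+o(1). \tag{13}$$

If $q>4$, then $w_P=o(1)$ uniformly and no bin is heavy. If $q\le4$, then $k_P=0$, and hence

$$[w_P]\le|H_P|+2B\|g_P\|_\infty+o(1). \tag{14}$$

**Lemma 6** *Let $P_0\in\mathcal P$ satisfy a fixed conditional moment bound of order above four. With probability tending to one, uniformly over such laws, every $P\in\mathcal C$ satisfies*

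$$\max_{j\le s}h^j\|g_P^{(j)}\|_\infty\le C,\qquad\|v_P-v\|_\infty=o(r_n),\qquad\|\rho_P-\rho\|_\infty\le Cr_n,$$

*and, if $t\ge s$, $\max_{j\le t}h^j\|k_P^{(j)}\|_\infty\le C$.*

*Proof* Use $D=2$. Lemma 4 gives $\|\tilde m-\mathsf E_{P_0}(U\mid X=\cdot)\|_\infty\le Ch^s$, so $\max_J|\theta_{0,J}|\le C(\log n)^{1/2}$. Also $V_0\le C$. By (7), (11), (C1) and (C2), $\max_J|\theta_{P,J}|\le C(\log n)^{1/2}$. Then (12) shows that $G_P$ and $H_P$ are bounded.

By (13) and (14), $|[g_P]|\le C+C\|g_P\|_\infty/T$. Each bin average is a value of $g_P$ in that bin. Lemma 2, in the variable $x/h$, therefore bounds $g_P$ and its rescaled derivatives by $C+C\|g_P\|_\infty/T$. The last term can be absorbed, since $T\to\infty$.

If $t\ge s$, (13) now bounds $[k_P]$, and Lemma 2 applies because $h^t\|k_P^{(t)}\|_\infty\le2Mh^{t-s}$. If $t<s$, use (8) and Lemma 5. The bound for $\rho_P$ follows from (2) and (8). ∎

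**Proof of Proposition 1** For $\mathcal K=L^2$ the best choice is $k=\gamma\sigma g$, which gives $I_x=f\|g\|_2^2/v$. For $k=0$ this is multiplied by $1+\gamma^2/\Delta=(1-\vartheta)^{-1}$. Lemma 3(i) and inclusion of the feasible sets prove (a). Lemma 3(i) also shows that every maximizer for $L^2$ has $k=\gamma\sigma g$.

For (b), take a maximizer $(g,0)$ for $\{0\}$. For small $\eta>0$, the function $k=\eta\gamma\sigma g$ belongs to $\mathcal K_x$ and strictly reduces $I_x$. Rescaling gives $W>W_{\rm or}$.

Now let $\mu^{(s)}(x)=v^{(s)}(x)=0$. A maximizer for $L^2$ has $\|g^{(s)}\|_\infty=L$, since otherwise $z^{-1/2}g(\cdot/z)$ would do better for $z$ slightly below one. So $\gamma\sigma g\in\mathcal K_x$ exactly when $M\ge|\gamma|\sigma L$. As both suprema are attained, (b) follows.

For (c), we first show that a maximizer $g$ for $L^2$ takes both signs. If $\phi\in\mathcal G_x$ and $\phi'(0)=0$, Lemma 3(i) gives

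$$\|(1-\eta)g+\eta\phi\|_2^2\ge(1-\eta)^{1/\nu}\|g\|_2^2,\qquad0\le\eta<1.$$

Differentiating at zero bounds $\int g\phi$ from below, uniformly in $\phi$. For small fixed $c_0$, both functions $\phi=\pm c_0R^s\chi(\cdot/R)$ are admissible for every $R$. If $g$ had one sign, one of the two integrals would tend to $-\infty$ as $R\to\infty$, a contradiction.

It follows that $\gamma\sigma g\notin L^2_-$, and hence $W<W_*$. The inequality $\Omega_x^\pm(L^2_-,a_q)\le(4a_q)^\nu\Omega_x^\pm(L^2,1/4)$ gives the condition for $W=W_{\rm or}$.

Finally, $q\le4-2/(4s+1)$ means that $a_q=1/4$. A maximizer $g$ for $\{0\}$ is also one for $L^2$ with a smaller $a$, so it takes both signs. Thus $k=\min(\gamma\sigma g,0)$ strictly reduces its information, and $W>W_{\rm or}$.

For the last bound, choose a fixed bump $g_0$ with $\gamma g_0\le0$, $\|g_0^{(s)}\|_\infty\le1$ and slope of the required sign at zero. Multiply it by $L-|\mu^{(s)}(x)|$, rescale it to squared norm $E=v/\{2(2s+1)f\}$, and take $k=\gamma\sigma g$. Its slope is a constant times $\{L-|\mu^{(s)}(x)|\}^{1-2\nu}E^\nu$. The same scaling gives $\Omega_x^\pm(L^2,1/4)\le C_sL^{1-2\nu}E^\nu$. ∎

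**Proof of Theorem 1**

*Local alternatives.* By Lemma 3 and compactness of $[0,1]$, there are $\eta>0$ and finitely many triples $(g,k,a)$ with the following properties. The functions $g,k$ are smooth and supported in $[-R_0,R_0]$. For each $z\in[0,1]$ and each sign, some triple is feasible for a problem in (4) or (5) with parameter $a>0$, meets its derivative constraints with a uniform margin, and satisfies

$$I_z(g,k)\le\frac{2(1-3\eta)a}{2s+1},\qquad\pm c(z)g'(0)\ge(1-\epsilon/2)W^\pm(z).$$

For such a triple put

$$\mu_*=\mu+h^sg\{(\cdot-z)/h\},\qquad v_*=v+h^sk\{(\cdot-z)/h\}.$$

Let $\psi$ be $(Y,Y^2)^\top1\{|Y|\le\log n\}$ minus its conditional mean, and let $A(x)=\mathsf E\{(Y,Y^2)^\top\psi^\top\mid X=x\}$. By (A5), both $A$ and the conditional covariance of $\psi$ converge uniformly to the $2\times2$ matrix $\Sigma$. Define

$$\varphi=\psi^\top A(X)^{-1}\big(\mu_*-\mu,\ v_*-v+\mu_*^2-\mu^2\big)^\top(X).$$

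Then $\mathsf E(\varphi\mid X)=0$ and $\|\varphi\|_\infty\le Ch^s\log^2n$. The law $(1+\varphi)P_0$ has design density $f$, mean $\mu_*$ and variance $v_*$. By (9),

$$n\mathsf E\varphi^2=\{I_z(g,k)+o(1)\}\log n\le\{2(1-3\eta)a+o(1)\}\log(1/h). \tag{15}$$

Unless the triple comes from the second term of (5), this law lies in $\mathcal P$ for large $n$, by (A4). For $t<s$, this uses $\|v_*^{(t)}-v^{(t)}\|_\infty=O(h^{s-t})$.

For the second term of (5) we have $v_*\le v$, and the variance must be restored. Put $R^2=h^{-s-(1-\eta/2)a_q}$. With conditional probability $(v-v_*)(X)/R^2$, add an independent $N(0,R^2)$ variable to $Y$. The mean remains $\mu_*$ and the variance becomes $v$. The added term has $q$-th moment $O(h^sR^{q-2})=o(1)$, by the definition of $a_q$. The resulting law therefore lies in $\mathcal P$.

In either case, the correlation curve of the alternative is, uniformly in $x$,

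$$\rho(x)+r_nc(x)g'\{(x-z)/h\}+o(r_n). \tag{16}$$

*The prior.* Divide $[0,1]$ into blocks of length $8R_0h/\epsilon$, discarding a remainder. The inner part of a block consists of the points at distance at least $R_0h$ from its ends. Place centres $z$ on a grid of spacing $\delta_0h$ in each inner part, and list the alternatives for these centres and both signs. Each block has at most $K$ alternatives, with $K$ fixed.

Call a block *deficient* if the band fails to contain, on that block, the curve of some listed alternative. For small fixed $\delta_0$ and large $n$, (16) shows that the inner part of a nondeficient block is disjoint from $S_\epsilon$.

Independently in each block $j$, select alternative $l$ with probability $\pi_l=h^{1-(1-\eta)a_l}$, where $a_l$ is its parameter $a$. Otherwise leave $P_0$ unchanged there. Denote the selection by $\omega=(\omega_j)$ and the resulting law by $P_\omega\in\mathcal P$. With $\varphi_0=0$, let $Q_\omega=(1+\sum_j\varphi_{\omega_j})P_0$ be the law without the added normal variables.

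Under the prior, the expected number of observations receiving an addition is at most

$$Cn\,h^{1-(1-\eta)a_q}h^s/R^2=Ch^{\eta a_q/2}\log n\to0$$

when such alternatives are present. So if the data are drawn from $Q_\omega^n$, the band still covers $\rho_{P_\omega}$ with average probability at least $1-\alpha-o(1)$.

Let $\bar Q=\mathsf E_\omega Q_\omega^n$, and let $\omega'$ be an independent copy of $\omega$. Since $a_l\le1/4$, we have $\pi_l\le h^{3/4}$. By (15) and the Cauchy–Schwarz inequality,

$$1+\chi^2(\bar Q,P_0^n)\le\mathsf E_{\omega,\omega'}\exp\Big(n\sum_j\mathsf E\varphi_{\omega_j}\varphi_{\omega_j'}\Big)\le\Big\{1+K^2h^{3/2-(1-3\eta)/2+o(1)}\Big\}^{C/h}\to1. \tag{17}$$

*The posterior.* Put $\Lambda_l=\prod_i\{1+\varphi_l(X_i,Y_i)\}$. Under $P_0$, we have $\mathsf E\Lambda_l=1$, while $\log\Lambda_l$ has mean $-\{1/2+o(1)\}n\mathsf E\varphi_l^2$ and variance $O(\log n)$. Call a block *typical* if all its alternatives satisfy

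$$h^{(1-2\eta)a_l}\le\Lambda_l\le1/\pi_l .$$

By (15) and the inequalities of Chebyshev and Markov, the fraction of atypical blocks is $o_p(1)$ under $P_0$.

The likelihood of $Q_\omega^n$ factors over blocks, so the $\omega_j$ are independent given the data. In a typical block, each listed alternative has posterior probability at least

$$\pi_l\Lambda_l/(1+K)\ge h^{1-\eta a_{\min}}/(1+K),$$

where $a_{\min}=\min_la_l>0$.

Let $F$ be the event that at least a fraction $\epsilon/4$ of the blocks are both typical and deficient. On $F$, the posterior probability of coverage is at most $\exp(-c_1h^{-\eta a_{\min}})\to0$, for some $c_1>0$. Hence $\bar Q(F)\le\alpha+o(1)$, and (17) gives $P_0^n(F)\le\alpha+o(1)$. Outside $F$, we have $\operatorname{Leb}(S_\epsilon)\le\epsilon/2+o_p(1)$. ∎

**Proof of Theorem 2** Coverage and the bound on the maximal width follow from Lemmas 5 and 6. Fix a regular law and $x\in(0,1)$.

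*The pilot.* The function $m_1$ belongs to $C^s$, and so does $m_2$ if $t\ge s$. For fixed $D$, their approximation errors on cells of length $D^3h$ are $o(h^s)$. Choose $D=D_n\to\infty$, with $D\le\log\log n$, so slowly that these errors are at most $h^s/D$. This sequence may depend on $P_0$, because $\mathcal C\subset\mathcal C_D$ for every permitted $D$. Lemma 4 gives

$$\|\tilde m-\mathsf E_{P_0}(U\mid X=\cdot)\|_\infty=O_p(h^s/D),\qquad\|\tilde\Sigma-\Sigma\|_\infty=o_p(1).$$

For the third and fourth moments, apply that lemma with $A=T^4$ and $S^2=CT^4$, noting that $T^4\log n/(nh)\to0$.

It follows that $V_0=1+o_p(1)$ and $\max_J|\theta_{0,J}|^2=O_p(\log n/D)$. By (11) and (C2),

$$N(Z)\le\{1+o_p(1)\}\{2\log(1/h)\}^{1/2},\qquad\sup_{P\in\mathcal C}V_P\le1+o_p(1).$$

*The information bound.* Let $J$ be the window centred at the bin containing $x$. Since $|Z_J-\theta_{0,J}|=O_p(D)$, both $|Z_J|$ and $|\theta_{0,J}|$ are $o_p\{(\log n)^{1/2}\}$. Conditions (C1) and (7) now give, uniformly over $P\in\mathcal C$,

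$$|\theta_{P,J}-\theta_{0,J}|^2\le\{2a+o_p(1)\}\log(1/h) \tag{18}$$

with $a=1/4$.

If $q\le4$ and $J\in\mathcal H_P$, then (18) holds with $a=a_q$. For $q=2$ there is nothing more to prove, so let $q>2$. By (A5), $nT^{-q_0}\to0$, so with probability tending to one no $|Y_i|$ exceeds $T$. Then (C3) gives $\sum_ip_i\le\log n$, where $p_i=P(|Y_i|>T\mid X_i)$.

Hölder's inequality gives $h^sw_P(X_i)\le Cp_i^{1-2/q}$. By Jensen's inequality, each heavy bin contributes at least

$$C^{-1}n_j(h^s/\log n)^{q/(q-2)}=h^{s(4-q)/(q-2)+o(1)}$$

to $\sum_ip_i$. Hence $|\mathcal H_P|\le h^{-s(4-q)/(q-2)+o(1)}$, and (C4) proves the claim.

*Passage to the limit.* Uniformly over bins in $J$, $n_j=\{1+o_p(1)\}nbf(x)$. Choose events of probability tending to one on which Lemma 6 applies and all the preceding $o_p(1)$ terms are bounded by a deterministic null sequence. Take any sequence of samples in these events and any $P_n\in\mathcal C$. It suffices to bound each subsequential limit of $\pm\{\rho_{P_n}(x)-\rho(x)\}/r_n$.

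Write $g_n,k_n,w_n,G_n,H_n$ for the functions associated with $P_n$, in the variable $u=(\cdot-x)/h$. Set $G_n,H_n$ to zero outside $J$. The rescaled window increases to $\mathbb R$, and its bins shrink to points. Passing to a subsequence, we may assume that $J\in\mathcal H_{P_n}$ either always or never. Put $a=a_q$ in the first case and $a=1/4$ in the second. By (12) and (18),

$$f(x)\int(G_n,H_n)\Sigma(x)^{-1}(G_n,H_n)^\top du\le\frac{2a}{2s+1}+o(1). \tag{19}$$

By Lemma 6, along a further subsequence $g_n,\dots,g_n^{(s-1)}$ converge locally uniformly to $g,\dots,g^{(s-1)}$, and $(G_n,H_n)$ converges weakly in $L^2$ to some $(G,H)$. Relations (13) and (14) give $G=g$. Continuity of $\mu^{(s)}$ gives $g\in\mathcal G_x$.

If $t<s$, (19) has only its first coordinate, and we put $k=\gamma(x)\sigma(x)g$. Otherwise put $k=H-2\mu(x)g$. In both cases, (9) and weak lower semicontinuity give $I_x(g,k)\le2a/(2s+1)$. It remains to locate $k$ when $t\ge s$ or the variance is known.

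- If $t\ge s$, Lemma 6 and (13) show that $k$ is a local limit of $k_n$, together with $t-1$ derivatives. For $t=s$, this gives $k\in\mathcal K_x$. For $t>s$, we have $\|k_n^{(t)}\|_\infty\to0$. Then $k$ is a square-integrable polynomial, so $k=0$.
- If the variance is known, (13) shows that $k$ is a local weak limit of $-[w_n]$, so $k\le0$. If moreover $J\notin\mathcal H_{P_n}$, then $[w_n]\le1/\log n$ on $J$, so $k=0$.

In every case $\pm c(x)g'(0)\le W^\pm(x)$. By (2), (8) and Lemma 6,

$$\rho_{P_n}(x)-\rho(x)=r_n\{c(x)g_n'(0)+o(1)\},$$

which proves (6).

Lemma 6, (6) and bounded convergence give the upper bound for the area. Theorem 1, applied with arbitrarily small $\alpha$ and $\epsilon$, gives the matching lower bound. ∎
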